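# Rank-Ordered Innovations of Piecewise Contractive Autoregressions Are Independent up to O(log n) Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A design-adapted Haar transform reads the innovations of the autoregression $X_t=m(X_{t-1})+\epsilon_t$ in the order of the lagged values. This order depends on all the innovations. We compare the reordered vector with an i.i.d. vector in two ways.

First, if $m$ is 1-Lipschitz and the innovation law has no atoms, the reordered vector has density at most $n$ with respect to the i.i.d. law. No stationarity, mixing or moments are needed. The bound is attained, and it remains polynomial when $m$ has finitely many jumps.

Second, let the innovations have a positive continuous density with tails $O(|x|^{-\gamma})$, $\gamma>2$. Suppose that, apart from finitely many jumps of any size, the absolute slope of $m$ averaged over this density is uniformly below one. Then the reordered vector can be coupled with an i.i.d. vector so that only $O_P(\log n)$ of the $n$ entries differ. If in addition the innovations are Gaussian, the largest Haar noise coefficient has the same Gumbel limit as in regression, and the universal threshold needs no correction.

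**Keywords:** autoregressive design, concomitants of order statistics, coupling, design-adapted wavelets, quantile transform, topological degree.

## 1 Introduction

Many nonparametric methods for time series are borrowed from regression. The basic case is the model

$$X_t=m(X_{t-1})+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

with i.i.d. innovations of law $\mu$, where one works on the scatterplot of $X_t$ against $X_{t-1}$. Design-adapted wavelets [9], arranged autoregression [20] and rank tests all read this plot from left to right. Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered values of $X_0,\dots,X_{n-1}$, with ties ordered by time, and put

$$e_i=\epsilon_t\quad\text{if } X_{t-1}\text{ has rank } i. \tag{1.2}$$

We call $e=(e_1,\dots,e_n)$ the vector of *rank-ordered innovations*, and denote its law by $Q_n$.

In regression with errors independent of the design, $e$ is exactly i.i.d. [5], so the theory for equispaced noise applies directly. In an autoregression, each innovation moves the later design points and hence the ranks of the earlier ones. The sequence $e$ then has no evident martingale or mixing structure.

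Earlier work controls particular sums of innovations. Delouille and von Sachs [9] cover the random supports of the Haar wavelets by fixed intervals. Under geometric $\beta$-mixing they obtain a threshold of order $\log n/\sqrt n$, and they attribute its excess over the universal threshold [10, 11] to correlation. Koul and Stute [17] prove weak convergence of the cumulated innovations. Neumann and Kreiss [18] and Grama and Neumann [15] couple sums over fixed intervals with their regression counterparts, with errors that are powers of $n$.

Our subject is the joint law of all $n$ entries of $e$. We prove two properties.

1. If $\mu$ has no atoms and $m$ is 1-Lipschitz on each of $K+1$ intervals that partition the line, then $Q_n\le n\binom{n+K}{K}\mu^{n}$ for every $n$. Every tail bound for i.i.d. noise therefore holds for $e$, up to this factor.
2. Under a regularity condition on the density of $\mu$ and an averaged contraction condition on $m$ that allows jumps, $e$ coincides with an i.i.d. vector outside $O_P(\log n)$ coordinates. Limit theorems that are insensitive to so few entries carry over with their constants.

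The closest antecedents of the first property are combinatorial. For a random walk, (1.2) is the quantile transform, whose preimages were described by Assaf, Forman and Pitman [2]. Sorting the letters of a word by their contexts is the Burrows–Wheeler transform [7], whose output for finite-memory sources is studied in [12]. We know of no earlier version of the second property. The comparison of unordered Markov and i.i.d. samples in [4] requires a transition density, which the chain of pairs $(X_{t-1},\epsilon_t)$ does not have.

Section 2 relates $e$ to the wavelet transform, and Section 3 gives the assumptions and the method. The results are stated in Section 4, applied in Section 5 and proved in Section 6.

## 2 Design-adapted Haar transform

Whenever wavelets are discussed, $n$ is a power of two and $\mu$ has no atoms. The design-adapted Haar functions are built on the dyadic partition of the design by empirical quantiles [9]. Together with the constant function, they form $n$ functions $\psi_\lambda$ that are orthonormal for the norm $\|g\|_n^2=n^{-1}\sum_t g(X_{t-1})^2$.

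The vectors $h_\lambda=n^{-1/2}(\psi_\lambda(X_{(i)}))_{i\le n}$ are not random: they form the ordinary Haar basis of $\mathbb R^n$. The empirical coefficients are

$$\hat d_\lambda=\frac1n\sum_t X_t\psi_\lambda(X_{t-1})=d_\lambda+\rho_\lambda,\qquad \rho_\lambda=n^{-1/2}\langle h_\lambda,e\rangle, \tag{2.1}$$

where $d_\lambda$ is the coefficient of $m$. The noise in the wavelet domain is thus a fixed rotation of $e/\sqrt n$.

## 3 Assumptions and methodology

### 3.1 Assumptions on the model

Throughout, $X_0$ has an arbitrary fixed law and is independent of the innovations. The first result covers more general recursions than (1.1).

**(A1)** $X_t=F(X_{t-1},\epsilon_t)$ with $F$ measurable. The line is partitioned into $K+1$ intervals, and
$$|F(x,z)-F(x',z)|\le|x-x'|$$
for all $z$ and all $x,x'$ in the same interval. Either this inequality is strict for $x\ne x'$, or $X_0,\dots,X_{n-1}$ are almost surely distinct.

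In model (1.1), the last alternative holds as soon as $\mu$ has no atoms. The second result concerns (1.1) under the following conditions.

**(A2)** $\mu$ has a continuous density $f$ with $0<f(x)\le C(1+|x|)^{-\gamma}$ for some $\gamma>2$.

**(A3)** $m$ has locally bounded variation and is left or right continuous at each point. There is a finite set $S$ such that its variation measure satisfies
$$\theta:=\sup_{z}\int_{\mathbb R\setminus S}f(x-z)\,|dm|(x)<1 .$$

For piecewise smooth $m$, (A3) reads $\sup_zE|m'(z+\epsilon_1)|<1$. The jumps in $S$ may have any size, and $m$ may be steep on short intervals.

### 3.2 Main tool

Up to one point at each end of the series, the design of an autoregression is the sorted list of its responses. Ignore the two ends, and let $y_i$ be the response at the $i$-th design point. Then

$$e=\Psi(y),\qquad \Psi(y)_i=y_i-m(y_{(i)}), \tag{3.1}$$

where $y_{(i)}$ is the $i$-th smallest entry of $y$. Sorting does not increase Euclidean distances, so $\Psi$ is a bijection when $m$ is a contraction. This is a continuous analogue of the Gessel–Reutenauer bijection [14] between words and multisets of necklaces. The same observation about sorting gives the first result.

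Under (A3), $\Psi$ need not be injective, but it has topological degree one once the jumps are filled in. Changing variables expresses the i.i.d. law as a *signed* mixture of autoregressions that run along the cycles of a permutation. Terms that pass twice through a jump cancel exactly. What remains consists of about $\log n$ ordinary cycles and a tight number of exceptional points.

We join the cycles at regeneration times, at the cost of one innovation each, and absorb the exceptional points into the sample. A last step converts the signed identity into a coupling.

## 4 Main theoretical results

### 4.1 Domination by the i.i.d. law

**Theorem 4.1.** *Assume (A1), and put $B_n=n\binom{n+K}{K}$. For every $n$ and every Borel set $A\subset\mathbb R^n$,*

$$P(e\in A)\le B_n\,\mu^n(A). \tag{4.1}$$

*If $K=0$ and $X_0$ is deterministic, the pair formed by $e$ and the rank of $X_{n-1}$ has the law $\mu^n\otimes\mathrm{Unif}\{1,\dots,n\}$ conditioned on an event of probability exactly $1/n$.*

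For $K=0$, both the factor $n$ and the Lipschitz constant one are sharp.

**Proposition 4.2.** *Let $\mu$ have a positive density, $X_0=0$ and $m(x)=Lx$. The essential supremum of $dQ_n/d\mu^n$ equals $n$ if $L=1$, and is at least $2^{\lfloor n/3\rfloor}$ if $L>1$.*

### 4.2 Coupling with an i.i.d. vector

We measure both the number and the size of the discrepancies, through the metric

$$\Delta(e,e')=\#\{i:e_i\ne e_i'\}+\sum_i|e_i-e_i'| .$$

**Theorem 4.3.** *In model (1.1), assume (A2) and (A3). For each $n$, one can construct on one probability space the autoregression and a vector $\xi$ with i.i.d. entries of law $\mu$, such that*

$$\Delta(e,\xi)=O_P(\log n). \tag{4.2}$$

A few entries could still determine an extreme value. In the Gaussian case we show that they do not affect the Haar maximum.

**Theorem 4.4.** *In model (1.1), assume $\mu=N(0,\sigma^2)$ and (A3). Put $a_n=\sqrt{2\log n}$ and $b_n=a_n-(\log\log n+\log\pi)/(2a_n)$. Then, with the maximum taken over all levels and locations,*

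$$P\Big(\frac{\sqrt n}{\sigma}\max_\lambda|\rho_\lambda|\le b_n+\frac{x}{a_n}\Big)\longrightarrow\exp(-\mathrm e^{-x}),\qquad x\in\mathbb R .$$

*In particular, $P\big(\max_\lambda|\rho_\lambda|\le\sigma\sqrt{2\log n/n}\big)\to1$.*

**Remark 4.5.** Some entries must differ, even when $m=0$ and $X_0\sim\mu$. Call $i$ fixed if $e_i$ is the $i$-th smallest entry of $e$. An i.i.d. vector has a fixed index with probability tending to $1-1/\mathrm e$.

In the autoregression, the index attached to time $t$ can be fixed only if $X_{t-1}$ and $X_t$ are neighbours among $X_0,\dots,X_n$. For $1<t<n$, the sequence $X_0,X_{t-1},X_t,X_n$ must also be monotone. These two events occur together with probability $1/(3(n+1))$. Summing over $t$, the total variation distance between $Q_n$ and $\mu^n$ is at least $2/3-1/\mathrm e-o(1)$.

**Remark 4.6.** The vector $\xi$ is not independent of the design, so Theorem 4.3 applies to statistics that use the design through its ranks. We do not know whether the order $\log n$ can be lowered, or whether (4.2) extends to every geometrically ergodic model. The bounds of [9] need no condition on the slope of $m$, and are therefore not contained in ours.

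## 5 Consequences for nonlinear autoregressive models

### 5.1 Examples

A threshold autoregression with finitely many linear regimes and atomless innovations satisfies (A1) if all slopes lie in $[-1,1]$. This includes unit root, null recurrent and transient models. Under (A2), it satisfies (A3) if the slopes lie in $(-1,1)$. All three theorems apply to the piecewise constant Gaussian model simulated in [9].

In an ARCH(1) or GARCH(1,1) model, the logarithm of the conditional variance follows the recursion $F(x,z)=\log(c_0+(c_1z^2+c_2)\mathrm e^x)$, with $c_0>0$ and $c_1,c_2\ge0$. The strict form of (A1) holds with $K=0$. Theorem 4.1 thus applies to the innovations ordered by volatility, even for explosive parameters.

### 5.2 Thresholding in finite samples

**Corollary 5.1.** *In model (1.1), assume (A1), that $\mu$ has no atoms, and that $E\mathrm e^{s\epsilon_1}\le \mathrm e^{s^2\sigma^2/2}$ for all $s$. For $0<\delta<1$, let $\hat m$ be obtained by soft-thresholding all the $\hat d_\lambda$ at*
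$$t_n=\sigma\sqrt{2\log(2nB_n/\delta)/n}.$$
*Then $P(\max_\lambda|\rho_\lambda|\le t_n)\ge1-\delta$, and*

$$E\|\hat m-m\|_n^2\le\frac{4\delta\sigma^2}{n}+2E\sum_\lambda\min(d_\lambda^2,4t_n^2).$$

*Proof.* By (2.1) and (4.1), $P(|\rho_\lambda|>t_n+z)\le(\delta/n)\exp(-nz^2/2\sigma^2)$ for $z\ge0$. This gives the first claim, and also $E(|\rho_\lambda|-t_n)_+^2\le2\delta\sigma^2/n^2$. A soft-thresholded coefficient has error at most $\min(|d_\lambda|,2t_n)+(|\rho_\lambda|-t_n)_+$. Square, sum and use Parseval's identity. □

### 5.3 Limit theorems for residual plots

**Corollary 5.2.** *In model (1.1), assume (A2) and (A3).*

*(i) Let $T_n$ be statistics with $|T_n(x)-T_n(x')|\le c_n\Delta(x,x')$ and $c_n\log n\to0$. If $T_n$ has a limit law under $\mu^n$, then $T_n(e)$ has the same limit law.*

*(ii) If $\epsilon_1$ is centred, with variance $\sigma^2$ and a finite exponential moment, there is a coupling with a Brownian motion $\mathbb B$ such that*
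$$\max_{k\le n}\Big|\sum_{i\le k}e_i-\sigma\mathbb B(k)\Big|=O_P(\log n).$$

*Proof.* Part (i) is immediate from (4.2). The bound in (ii) holds for $\xi$ by the Komlós–Major–Tusnády theorem [16], and the partial sums of $e$ and $\xi$ differ by at most $\Delta(e,\xi)$. □

Here are two instances of (i) for the points $(X_{t-1},\epsilon_t)$, which are observed under a simple hypothesis on $m$. Chatterjee's correlation coefficient changes by $O(1/n)$ when one entry of $e$ changes. Multiplied by $\sqrt n$, it therefore keeps its $N(0,2/5)$ limit [8]. The length of the longest increasing chain of points changes by at most one, so it keeps its Tracy–Widom fluctuations of order $n^{1/6}$ [3].

## 6 Proofs of the main theorems

### 6.1 Domination by the i.i.d. law

#### 6.1.1 Proof of Theorem 4.1

Condition on $X_0$. For a permutation $\pi$, let $C_\pi$ be the set of $e\in\mathbb R^n$ with the following property: in the path driven by $\epsilon_{\pi(i)}=e_i$, the point $X_{\pi(i)-1}$ has rank $i$ for every $i$. Under the second alternative of (A1), we also require this path to have no ties. Since $\mu^n$ is invariant under permutations,

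$$P(e\in A)=\sum_\pi\mu^n(A\cap C_\pi). \tag{6.1}$$

We must bound the number of sets $C_\pi$ that contain a given $e$.

Attach to each corresponding path the rank $k$ of $X_{n-1}$ and the numbers of design points in the $K+1$ intervals. These data take at most $B_n$ values. We show that, together with $e$, they determine $\pi$.

Take two paths with the same data, and let $x,x'\in\mathbb R^n$ be their ordered designs. For each $i$, the points $x_i$ and $x_i'$ lie in the same interval. Define $y_i=F(x_i,e_i)$ for $i\ne k$ and $y_k=X_0$, and define $y'$ likewise. Sorting $y$ gives $x$, and sorting $y'$ gives $x'$. By the rearrangement inequality and (A1),

$$\sum_i(x_i-x_i')^2\le\sum_i(y_i-y_i')^2\le\sum_{i\ne k}(x_i-x_i')^2 .$$

Hence both inequalities are equalities, and $x_k=x_k'$.

Suppose there are no ties. Equality in the rearrangement inequality forces $y$ and $y'$ to be ordered alike. So $y_i=x_{\tau(i)}$ and $y_i'=x'_{\tau(i)}$ for one permutation $\tau$. In both paths, $X_t$ then has rank $\tau^{t+1}(k)$ for $0\le t<n$.

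Suppose instead that (A1) is strict. The second equality gives $x=x'$. The rank of $X_{t-1}$ is
$$\#\{i:x_i<X_{t-1}\}+\#\{s\le t-1:X_s=X_{t-1}\}.$$
If the paths agree up to time $t-1$, they therefore use the same entry of $e$ at time $t$. By induction, they have the same $\pi$. This proves (4.1).

For $K=0$, the sets $C_\pi$ with $\pi(k)=n$ are disjoint. If $E_k$ is their union, then $P(e\in A,\ X_{n-1}\text{ has rank }k)=\mu^n(A\cap E_k)$. The event in the last assertion is $\{(e,k):e\in E_k\}$. □

#### 6.1.2 Proof of Proposition 4.2

By (6.1), the density is $\sum_\pi1_{C_\pi}$.

Let $L=1$, $e_1,\dots,e_{n-1}\in(1,2)$ and $e_n<-2n$. For $0\le k<n$, drive the walk by $e_{k+1},\dots,e_n,e_1,\dots,e_k$. Its first $n-k$ steps start from increasing nonnegative points, and its last $k$ steps from increasing negative points. All $n$ orders therefore produce $e$. Theorem 4.1 gives the matching upper bound.

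Let $L>1$. Suppose the current state is $c+z$ with $|z|\le w$. Put $p=(1-L)c+U$ and $q=(1-L)c-V$. Relative to $c$, the innovations $(p,q)$ and $(q,p)$ produce respectively the states

$$(z,\ Lz+U,\ L^2z+LU-V)\qquad\text{and}\qquad(z,\ Lz-V,\ L^2z-LV+U).$$

Take $V$ large compared with $w$, and $U$ large compared with $V$. Since $L>1$, the first triple is increasing. In the second, the middle state is lowest and the last is highest. In both cases the innovations in rank order are $p,q,c'$, where $c'$ is the next innovation.

The following state is $c'+z'$, where $z'$ has a bound that does not depend on $c'$. We can repeat the construction, taking $c'$ so large that the new triple lies above all earlier states. Starting from $c=w=0$, and completing with at most two upward steps, we obtain $2^{\lfloor n/3\rfloor}$ orders that produce the same $e$. All the inequalities are strict, so they persist near $e$. □

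### 6.2 Coupling with an i.i.d. vector

#### 6.2.1 Preliminaries

Constants $C$ and $c>0$ do not depend on $n$.

**Growth.** Integrating (A3) over $z\in[x-R,x'+R]$ gives
$$P(|\epsilon_1|\le R)\,|dm|([x,x']\setminus S)\le\theta(x'-x+2R).$$
Taking $R$ large, we find $\theta'<1$ such that

$$|m(x)|\le\theta'|x|+C,\qquad \sup_x|dm|([x,x+1])<\infty . \tag{6.2}$$

**Tours.** We use Nummelin's splitting [19]. Let $p(x,y)=f(y-m(x))$, and let $g(R)$ be the minimum of $\mathrm e^{-R}$ and $\inf_{|x|,|y|\le R}p(x,y)$. Then $g>0$ and $p(x,y)\ge g(|x|)g(|y|)$. After normalization,

$$p(x,y)=\alpha(x)\nu(y)+r(x,y),\qquad r\ge0, \tag{6.3}$$

where $\nu$ is a probability density. Both $\alpha$ and $\nu$ are at most $C\mathrm e^{-|x|}$ and are bounded away from zero on compact sets.

We also write $r$ for the integral operator with this kernel. For $V(x)=|x|+B$, we have $rV(x)\le\theta'|x|+C+B(1-\alpha(x))$. Thus $rV+1\le V$ if $B$ is large, and

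$$\sum_{j\ge0}r^j1(x)\le|x|+B . \tag{6.4}$$

A *tour* is a random sequence $(x_1,\dots,x_l)$, $l\ge1$, with density
$$\nu(x_1)\,r(x_1,x_2)\cdots r(x_{l-1},x_l)\,\alpha(x_l).$$
By (6.4), this is a probability law with finite mean length. The first and last points of a tour have densities at most $C\mathrm e^{-|x|}$. Independent tours laid end to end form a path of (1.1) started from $\nu$.

Let $\kappa_j$ be the probability that the first $N$ tours have total length $j$ for some $N$. Tours of length one have positive probability, so the renewal theorem shows that $\kappa_j$ has a positive limit. Let $P_j$ be the conditional law of these tours $\omega=(\omega_1,\dots,\omega_N)$. We shall use three facts:

- Given $N$, the tours are exchangeable under $P_j$.
- $P_j(N\ge cj)\to1$ for some $c>0$, by the law of large numbers.
- An event of vanishing probability for the unconditioned path has vanishing probability under $P_j$.

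**Marked sets.** A *marked set* is a finite set of real points, each with a real mark. Its *vector* lists the marks from left to right.

For a permutation $\tau$ of the tours, let $Z(\omega,\tau)$ consist of all points $x$ of the tours, with marks $x^+-m(x)$. Here $x^+$ is the next point of the same tour. For the last point of $\omega_k$, it is the first point of $\omega_{\tau(k)}$.

We write $Z(\omega)$ when $\tau(k)=k+1$ modulo $N$. Except for the mark at the end of $\omega_N$, this is the set of pairs $(X_{t-1},\epsilon_t)$ of the path. Let $R_j$ be the law of its vector under $P_j$. We shall compare both $\mu^n$ and $Q_n$ with $R_n$.

**Lemma 6.1.** *There is a finite signed measure $W$ on marked sets, not depending on $n$, such that*
$$\mu^n=\int_{|D|\le n}\kappa_{n-|D|}\,M_n(D)\,W(dD).$$
*Here $M_n(D)$ is the law of the vector of $D\cup Z(\omega,\tau)$, where $\omega\sim P_{n-|D|}$ and $\tau$ is a uniform permutation.*

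For the next two lemmas, fix distinct reals $c_1,\dots,c_s$. Put $J_i=[c_i,c_i+n^{-1}\log n]$, and let $\omega\sim P_{n-s}$. Let $\chi_k$ be one plus the sum of the absolute values of the first and last points of $\omega_k$.

A *modification* of $Z(\omega)$ adds one marked point in each $J_i$. It may also replace the marks at the ends of the tours with index in a set $I\supset\{1,N\}$. We require the following:

- Given $N$, the set $I$ is independent of $\omega$, and $E(|I|\mid N)\le C\log n$.
- The absolute values of the new and replaced marks have sum at most $C\sum_{k\in I}\chi_k$ and maximum at most $C\max_{k\in I}\chi_k$.

**Lemma 6.2.** *The vectors $e',e''$ of two modifications with the same $\omega$ and $I$ satisfy $\Delta(e',e'')=O_P(\log n)$.*

The next lemma absorbs extra points among the tours of length one. Such tours play a similar role in [4].

**Lemma 6.3.** *For $i=1,\dots,s$ in turn, insert into $\omega$, at a uniformly chosen place, a tour of length one whose point is uniform on $J_i$. The law of the resulting sequence $\omega^+$ is within $o(1)$ of $P_n$ in total variation.*

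Let $A_n,A_n'$ be measures on $\mathbb R^n$ with equal and bounded masses. Write $A_n\approx A_n'$ if they have couplings $\Gamma_n$ with
$$\lim_{L\to\infty}\limsup_n\Gamma_n(\Delta>L\log n)=0.$$
This relation is additive, and it is transitive by gluing couplings. It holds whenever the total variation distance tends to zero. It also allows cancellation, by a probabilistic form of the involution principle of Garsia and Milne [13].

**Lemma 6.4.** *If $U_n,U_n'$ are probability measures and $U_n+A_n\approx U_n'+A_n$, then $U_n\approx U_n'$.*

#### 6.2.2 Proof of Theorem 4.3

*Step 1: the i.i.d. law.* Fix a marked set $D$ with points $c_1,\dots,c_s$. By exchangeability, the law of $Z(\omega,\tau)$ depends on $\tau$ only through its cycle lengths.

We generate these lengths by the Feller coupling [1]. Start a new block at each $k\le N$ independently with probability $1/k$, and close each block into a cycle. The expected number of blocks is at most $1+\log n$. The resulting permutation differs from the cyclic shift only at the ends of blocks. Hence $D\cup Z(\omega,\tau)$ is a modification of $Z(\omega)$, with $I$ containing the first and last index of every block.

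The set $Z(\omega^+)$ is also a modification, once the indices adjacent to the insertions are added to $I$. Lemmas 6.2 and 6.3 give $M_n(D)\approx R_n$.

Use the positive and negative parts of $W$ in Lemma 6.1 to write $\mu^n=A_n^+-A_n^-$. The masses are $1+w_n$ and $w_n$, with $w_n$ bounded. Integrate the couplings just constructed over $D$. Since $|W|$ is a fixed finite measure, the reverse Fatou lemma and dominated convergence give

$$A_n^+\approx(1+w_n)R_n,\qquad A_n^-\approx w_nR_n .$$

Therefore $\mu^n+A_n^-=A_n^+\approx R_n+A_n^-$. By Lemma 6.4,

$$\mu^n\approx R_n. \tag{6.5}$$

*Step 2: the autoregression.* Split each transition according to (6.3), and call it a regeneration if it uses $\alpha\nu$. By (6.4), a regeneration occurs by time $n$ with probability tending to one. The path then consists of an initial segment, complete tours and a final segment.

The initial segment is weighted by a fixed probability law. A final segment with $j\ge0$ design points, followed by $X_n$, has weight $\nu(x_1)r(x_1,x_2)\cdots r(x_j,x_{j+1})$. By (6.4), the total mass of these weights over all $j$ is finite. Up to a measure of mass $o(1)$, we can thus write

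$$Q_n=\int_{|D|<n}\kappa_{n-|D|}\,M_n'(D)\,W'(dD).$$

Here $D$ describes the two segments, $|D|$ is their number of design points, and $W'$ is a fixed finite positive measure. The law $M_n'(D)$ is that of $e$ when the complete tours have law $P_{n-|D|}$.

For fixed $D$, the pairs $(X_{t-1},\epsilon_t)$ form a modification of $Z(\omega)$ with $I=\{1,N\}$. As in Step 1, $M_n'(D)\approx R_n$, and hence $Q_n\approx R_n$. With (6.5), this gives $Q_n\approx\mu^n$. Finally, generate the path from its conditional law given $e$. □

#### 6.2.3 Proofs of the auxiliary lemmas

**Proof of Lemma 6.1.**

*(i) Degree.* Fill the jumps in the graph of $m$ with vertical segments, and parametrize the curve by the length $dx+|dm|$. This gives 1-Lipschitz functions $a,b$ on $\mathbb R$. The function $a$ is nondecreasing and onto, and $b(u)=m(a(u))$ unless $a(u)$ is a jump point. The map $a$ carries $a'(u)du$ to Lebesgue measure and $|b'(u)|du$ to $|dm|$. By (6.2), $|b|\le\theta'|a|+C$.

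In place of (3.1), define the Lipschitz map
$$\Psi(v)_i=a(v_i)-b(v_{(i)}),\qquad v\in\mathbb R^n.$$
Replacing $b$ by $tb$, $0\le t\le1$, gives maps whose maximum norm is at least $(1-\theta')\max_i|a(v_i)|-C$. So $\Psi$ is properly homotopic to $(a(v_i))_i$. Linear interpolation joins this map properly to the identity. Thus $\Psi$ has degree one, and

$$\int G(\Psi(v))\det D\Psi(v)\,dv=\int G(e)\,de \tag{6.6}$$

for bounded Borel $G$ of compact support. Indeed, for smooth proper maps and smooth $G$ this is the degree formula [6, §4]. Mollifications of $\Psi$ converge uniformly, and their derivatives converge boundedly almost everywhere. This gives (6.6) for smooth $G$, and hence as an identity between measures.

*(ii) Cycles.* Where $v$ has distinct entries, write $v_i=u_{\pi(i)}$ with $u_1<\dots<u_n$. The matrix $D\Psi$ is $\operatorname{diag}(a'(v_i))$ minus the matrix with entries $b'(u_i)$ at the positions $(i,\pi^{-1}(i))$. Its determinant factors over the cycles $\mathfrak c$ of $\pi$. Apply (6.6) to $G(e)\prod_if(e_i)$, and remove the ordering of the $u_i$ by symmetry:

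$$\int G\,d\mu^n=\frac1{n!}\sum_\pi\int_{\mathbb R^n}G(e)\prod_if(z_i)\prod_{\mathfrak c}\Big(\prod_{i\in\mathfrak c}a'(u_i)-\prod_{i\in\mathfrak c}b'(u_i)\Big)du . \tag{6.7}$$

Here $z_i=a(u_{\pi(i)})-b(u_i)$ is the mark of the point $a(u_i)$, and $e$ lists the marks in the order of the $u_i$. Expand the product. Each cycle becomes either an *$a$-cycle*, of weight $\prod a'$, or a *$b$-cycle*, of weight $-\prod b'$. All terms are integrable, because $G$ has compact support and $\Psi$ is proper.

*(iii) Cancellation.* Suppose that two indices $j<j'$ belonging to $b$-cycles satisfy $a(u_j)=a(u_{j'})$. Take the lexicographically first such pair, and replace $\pi$ by $(j\,j')\circ\pi$. This preserves every mark and the set of indices in $b$-cycles. It changes the number of $b$-cycles by one.

We have defined a sign-reversing involution, so these terms cancel. In the remaining terms the points $a(u_i)$ are distinct almost everywhere. In particular, a $b$-cycle has at most $|S|$ points in $S$.

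*(iv) Tours.* On the $a$-cycles substitute $x_i=a(u_i)$. Their weight becomes $\prod p(x_i,x_{\pi(i)})dx_i$. Expand each factor by (6.3). Let $D$ be the marked set formed by the $b$-cycles and by the $a$-cycles that use only $r$. Let $W$ be the signed measure given by their weights, with the factor $1/s!$ when $|D|=s$.

Cutting the other cycles at their regenerations gives $N$ tours and a permutation $\tau$ of these tours. There are $\binom ns$ ways to choose the labels of $D$. For given tour lengths, there are $(n-s)!$ ways to fill an ordered list of tours with the other labels. Each configuration arises from $N!$ such lists. The factor $1/n!$ in (6.7) thus becomes $1/(s!\,N!)$, which is the asserted formula tested against $G$.

*(v) Finiteness.* By the exponential formula for permutations, the mass of $|W|$ is at most $\exp\sum_l(\beta_l+\beta_l')$. Here $\beta_l$ is $1/l$ times the integral of the weight of an $a$-cycle of length $l$ that uses only $r$. Similarly, $\beta_l'$ is $1/l$ times the integral of the absolute weight of a $b$-cycle of length $l$ with at most $|S|$ points in $S$.

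Use the factor $1/l$ to start the cycle at a point $x$ of largest absolute value. The innovation leading to $x$ has absolute value at least $(1-\theta')|x|-C$. Its density is therefore at most $f^*(x):=C(1+|x|)^{-\gamma}$. This bound opens the cycle into a path. By (6.4) and $\gamma>2$,

$$\sum_l\beta_l\le\int f^*(x)\sum_l r^{l-1}1(x)\,dx<\infty .$$

For a $b$-cycle, integrate the other $l-1$ points from last to first. A point outside $S$ contributes at most $\theta$. A point in $S$ contributes at most $C_S=\|f\|_\infty|dm|(S)$. Hence

$$\beta_l'\le\Big(\int f^*\,|dm|\Big)\sum_{j\le\min(|S|,\,l-1)}\binom{l-1}{j}C_S^j\,\theta^{\,l-1-j}.$$

The integral is finite by (6.2), and the right side is summable in $l$. So $W$ is finite, and the identity extends to all bounded $G$. □

**Proof of Lemma 6.2.** Let $\chi$ denote the value of $\chi_k$ for an unconditioned tour. For any function $\varphi\ge0$, exchangeability gives

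$$E\Big[\sum_{k\in I}\varphi(\chi_k);\,N\ge cn\Big]\le\frac{C\log n}{cn}\,E\sum_{k\le N}\varphi(\chi_k)\le C\log n\;E\varphi(\chi).$$

The last step uses $N\le n$ and the lower bound on $\kappa_{n-s}$. Taking $\varphi(x)=x$ and $\varphi(x)=\mathrm e^{x/4}$, we obtain

$$\sum_{k\in I}\chi_k=O_P(\log n),\qquad\max_{k\in I}\chi_k=O_P(\log\log n). \tag{6.8}$$

A point of $Z(\omega)$ outside $\bigcup J_i$ has the same rank in both modifications. So $e'$ and $e''$ can differ only at the ends of tours in $I$ and at points of $\bigcup J_i$. We call the corresponding ranks *exceptional*.

The new and replaced marks, and the mark at the end of $\omega_N$, are controlled by (6.8). For the other marks in $J_i$, the unconditioned path has bounded marginal densities, and so
$$E\sum_{t\le n}1\{X_{t-1}\in J_i\}(1+|\epsilon_t|)\le C\log n .\qquad\square$$

**Proof of Lemma 6.3.** An insertion is a Markov kernel, so it suffices to treat one insertion into $P_j$, with $n-s\le j<n$. Let $g_n$ be the uniform density on the interval concerned. Define a function $w$ of a tour by $w=g_n(y)/(\nu(y)\alpha(y))$ if the tour is the single point $y$, and $w=0$ otherwise. For an unconditioned tour, $Ew=1$ and $Ew^2\le Cn/\log n$.

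Summing over the place of insertion shows that the image of $\kappa_jP_j$ has density $\bar w_N=N^{-1}\sum_{k\le N}w(\omega_k)$ with respect to $\kappa_{j+1}P_{j+1}$. Both measures give mass $o(1)$ to $\{N<cn\}$ for small $c$. On the complement, their difference has total mass at most

$$E\sup_{N\ge cn}|\bar w_N-1|\le2\Big(\frac{Ew^2}{cn}\Big)^{1/2}=O\big((\log n)^{-1/2}\big).$$

This expectation refers to i.i.d. tours, and the inequality is Doob's for the reversed martingale $\bar w_N$. Since $\kappa_j$ has a positive limit, the lemma follows. □

**Proof of Lemma 6.4.** Omit the index $n$. Let $\Gamma$ couple $U+A$ with $U'+A$. Let $H$ be its transition kernel, and put $q=dU'/d(U'+A)$. Start a chain from $U$ and move by $H$. After each move, stop with probability $q$ evaluated at the new state.

Let $U_k$ be the law of the $k$-th state on the event that the chain has not stopped. If $\sum_{k\le j}U_k\le U+A$, then

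$$\sum_{k\le j+1}U_k\le U+(1-q)(U'+A)=U+A .$$

By induction, $\sum_kU_k\le U+A$. The expected number of moves is therefore at most $1+A(\mathbb R^n)$, and the chain stops almost surely. Its final law is at most $q\,(U'+A)=U'$, so it equals $U'$.

Moreover, the expected number of moves falling in any set of pairs is at most the $\Gamma$-measure of that set. The first and last states consequently satisfy
$$P(\Delta>L^2\log n)\le\frac{1+A(\mathbb R^n)}{L}+\Gamma(\Delta>L\log n).\qquad\square$$

### 6.3 The largest noise coefficient

**Proof of Theorem 4.4.** Rescale so that $\sigma=1$. Put

$$T(e)=\max\Big(\sqrt{\log n},\ \max_\lambda|\langle h_\lambda,e\rangle|\Big).$$

We show that any two modifications as in Lemma 6.2 satisfy

$$\sqrt{\log n}\;|T(e')-T(e'')|=o_P(1). \tag{6.9}$$

This suffices. Property (6.9) is preserved by integration over $D$, by gluing and by changes of vanishing total variation. It is also preserved by the chain in Lemma 6.4, which makes a tight number of moves dominated by $\Gamma$. Section 6.2.2 then gives (6.9) for the pair $(e,\xi)$. The $n$ coefficients $\langle h_\lambda,\xi\rangle$ are independent standard normal variables, for which the stated limit is classical. The last assertion follows because $a_n(a_n-b_n)\to\infty$.

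Put $\ell=\lceil\log^4n\rceil$. If the support of $h_\lambda$ has length greater than $\ell$, then
$$|\langle h_\lambda,e'-e''\rangle|\le\Delta(e',e'')/\sqrt\ell=O_P(1/\log n).$$
A coefficient whose support contains no exceptional rank is unchanged. It remains to show that, with probability tending to one, all other coefficients of $e'$ and $e''$ are below $\sqrt{\log n}$.

Call a run of $k\le\ell$ consecutive points of $Z(\omega)$ *large* if the sum of its marks exceeds $\sqrt k(\log n)^{1/4}$ in absolute value.

*(i) Ends of tours.* Let $G_n$ count the points within rank distance $\ell$ of a large run. For an i.i.d. Gaussian vector,
$$EG_n\le Cn\ell^2\exp(-\sqrt{\log n}/2).$$
Changing one entry changes $G_n$ by at most $4\ell$. By (6.5), $G_n=o_P(n/\log^2n)$ under $P_{n-s}$.

A cyclic shift of the tours preserves both their law and $Z(\omega)$. So, given $N$, $Z(\omega)$ and the set of tour ends, the end of a tour with a given index is uniform in that set. A union bound shows that, with probability tending to one, no end of a tour in $I$ is among the $G_n$ points.

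By exchangeability, two given tours have ends within rank distance $\ell$ with probability at most $2\ell/(N-1)$. With probability tending to one, no two ends of tours in $I$ are this close.

*(ii) The fixed locations.* Let $\tilde J_i$ be the interval with centre $c_i$ and radius $n^{-1}\log^5n$. Counting tours of length one among the first $cn$ tours shows that, with probability tending to one, $\tilde J_i$ contains at least $\ell$ points on each side of $J_i$.

Divide $\tilde J_i$ into $O(\log^{11}n)$ cells of length at most $1/(n\log^6n)$. The transition density is bounded, so the probability that some cell holds two points is $O(1/\log n)$. The end of $\omega_N$ lies in $\tilde J_i$ with probability $o(1)$, by exchangeability.

Outside these events, a run of $k$ points in $\tilde J_i$ consists of the first $k$ visits of the path to a union of consecutive cells. For the unconditioned path, the innovations following the successive visits to a fixed set are i.i.d. standard normal. Hence the probability of a large run inside $\tilde J_i$ is at most
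$$C\ell\,(\log n)^{22}\exp(-\sqrt{\log n}/2)+o(1)=o(1).$$

By (i) and (ii), with probability tending to one, every support of length at most $\ell$ that contains an exceptional rank has the following form. Each of its halves is a run of $Z(\omega)$ that is not large, with at most $s$ points added and at most one mark replaced. By (6.8), the corresponding coefficients of $e'$ and $e''$ are uniformly bounded by $2(\log n)^{1/4}+O_P(\log\log n)$. This proves (6.9). □
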